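# Fine-Tuned HyperAgent under a Context Shift: A Tight $T^{3/5}$ Regret Barrier in Two-Action Content Moderation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xu and Luo (2024) prove $\tilde O(\sqrt T)$ regret for HyperAgent on a frozen backbone and report better empirical results with fine-tuning. We determine how far their guarantee extends to fine-tuning. We study publish-or-remove decisions with a finite realizable class of unit-norm backbones, exact training, and an index dimension large enough for covariance tracking.

If the context distribution may change once, the guarantee does not extend. With $2^k$ backbones of dimension $d$ and large $T$, every rotation-invariant reference distribution with every deterministic inflation schedule has worst-case regret $\Omega(k^{2/5}d^{1/5}T^{3/5})$. A Cauchy reference distribution matches this bound up to logarithms when $k\ge d$. We also find the exact exponent for every Student reference distribution with constant inflation. For i.i.d. contexts, a Gaussian reference distribution with decreasing inflation recovers $\tilde O(\sqrt T)$ regret.

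## 1 Introduction

An automated moderator learns only from the posts it publishes. If it wrongly removes a new kind of benign content, no label arrives to correct it. It must therefore publish some posts that it believes to be harmful, and it needs a measure of uncertainty to choose them.

GPT-HyperAgent [Li, Xu and Luo, 2024, henceforth LXL] obtains this measure from a linear hypermodel on top of a language model. LXL analyse the case of a frozen backbone. Their regret bound favours reference distributions with light tails and a constant probability of optimism. Their best moderation results use a fine-tuned backbone, and they leave the theory beyond linear models open.

Fine-tuning creates a conflict, because index sampling responds to the ratio of a prediction to its last-layer standard deviation. A plainly harmful kind of post that has been published $n$ times has a ratio of about $-\sqrt n$. Now take an unfamiliar benign post with reward $g$, which the backbone has placed on the wrong side of the decision boundary. Its ratio can be about $-g\sqrt T$, since its embedding borrows confidence from all the familiar posts. When $n=g^2T$, the two posts are treated alike, although only the second needs exploration. We compute the cost of this conflict.

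### 1.1 Key Contributions

All results concern the two-action model and the exactly trained algorithm of Section 2.

**Theoretical Understanding**

- **A barrier at $T^{3/5}$.** One change in the context distribution forces regret $\Omega(k^{2/5}d^{1/5}T^{3/5})$ for large $T$. This holds for all rotation-invariant reference distributions and deterministic inflations, even time-varying ones. Other distributions that treat the index coordinates symmetrically obey the same bound up to a factor $O(M^2)$, where $M$ is the index dimension (Theorem 1).
- **A matching upper bound.** For $k\ge d$ and a bounded number of changes, a Cauchy reference distribution attains this rate up to logarithms. No eluder-dimension or neural-tangent-kernel assumption is needed (Theorem 3).
- **Distribution-dependent exponents.** With LXL's inflation and polylogarithmic $M$, all five of their reference distributions have worst-case regret $T/\mathrm{polylog}\,T$ under one change (Theorem 2). For Student distributions with constant inflation, we find the exact exponent (Corollary 1).

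**Practical Guidance**

- **Shifting traffic calls for heavy tails.** The Cauchy distribution has no second moment, so it cannot serve as an update distribution. LXL's separation of the update and reference distributions makes it usable.
- **Stationary traffic allows annealing.** For i.i.d. contexts, a Gaussian reference distribution with a decreasing, horizon-dependent inflation has regret $\tilde O(\sqrt T)$ (Theorem 4).

## 2 Problem formulation and fine-tuned HyperAgent

### 2.1 Content moderation with shifting traffic

Let $T\ge3$. In round $t\in[T]$, a post $X_t\in\mathcal X$ is drawn from $\nu_t$, independently of the past. The environment has *$J$ phases* if $[T]$ splits into at most $J$ intervals on each of which $\nu_t$ is constant. The agent does not know these intervals.

The agent publishes ($I_t=1$) or removes ($I_t=0$). Publishing yields an observed reward $Y_t=f^*(X_t)+\eta_t$. Removal yields a known reward, normalized to zero, and no label. The expected regret is

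$$R(T)=\mathbb E\sum_{t=1}^T\big(\max\{f^*(X_t),0\}-I_tf^*(X_t)\big).$$

Let $\mathcal F_t$ be the $\sigma$-algebra of everything generated before $X_t$. Let $\Phi$ be a finite class of backbones $\phi:\mathcal X\to\mathbb S^{d-1}$. For a network with weights stored in fixed precision, $\log|\Phi|$ is at most proportional to the number of trainable weights.

**Assumption 1.** *There are $\phi^*\in\Phi$ and $\|\theta^*\|\le1$ with $f^*=\langle\phi^*,\theta^*\rangle$. Given $(\mathcal F_t,X_t,I_t)$, the noise $\eta_t$ is 1-sub-Gaussian.*

For a given algorithm and class, $R^*(T)$ denotes the supremum of $R(T)$ over **two-phase** environments satisfying Assumption 1. The symbols $c,C,C_0,T_0$ denote positive absolute constants.

### 2.2 HyperAgent with a trainable backbone

Draw a matrix $\mathbf Z_0\in\mathbb R^{d\times M}$ with independent rows from the perturbation distribution $P_z$. We use LXL's objective with unit perturbation level and the randomized prior of their Appendix D:

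$$\mathcal L_t(\phi,\mu,\mathbf A)=\sum_{s<t}I_s\,\mathbb E_{\xi\sim P_\xi}\big(\langle\phi(X_s),\mu+\mathbf A\xi\rangle-Y_s-\mathbf z_s^\top\xi\big)^2+\lambda\|\mu\|^2+\|\sqrt\lambda\,\mathbf A-\mathbf Z_0\|_F^2.\tag{1}$$

The backbone is regularized only by the constraint $\phi\in\Phi$.

**Algorithm 1** (Fine-tuned HyperAgent, round $t$)

1. Let $(\phi_t,\mu_t,\mathbf A_t)$ be any global minimizer of $\mathcal L_t$.
2. Observe $X_t$ and draw a fresh index $\zeta_t$ from the reference distribution $P_{\zeta,t}$.
3. Publish if and only if $\langle\phi_t(X_t),\mu_t+\beta_t\mathbf A_t\zeta_t\rangle\ge0$.
4. Draw a fresh $\mathbf z_t\sim P_z$. If the post was published, store $(X_t,Y_t,\mathbf z_t)$.

When $|\Phi|=1$, this is LXL's linear HyperAgent. Write

$$\hat f_t(x)=\langle\phi_t(x),\mu_t\rangle,\qquad \sigma_t(x)=\|\mathbf A_t^\top\phi_t(x)\|.$$

If $P_\xi$ is zero-mean and isotropic, the expectation in (1) equals

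$$\big(\langle\phi(X_s),\mu\rangle-Y_s\big)^2+\|\mathbf A^\top\phi(X_s)-\mathbf z_s\|^2.\tag{2}$$

For fixed $\phi$, the optimal $\mu$ is therefore the ridge estimate, and the optimal $\mathbf A$ is

$$\mathbf A_t^\phi=(\mathbf V_t^\phi)^{-1}\Big(\sqrt\lambda\,\mathbf Z_0+\sum_{s<t}I_s\phi(X_s)\mathbf z_s^\top\Big),\qquad \mathbf V_t^\phi=\lambda\mathbf I+\sum_{s<t}I_s\phi(X_s)\phi(X_s)^\top.$$

We abbreviate $\mathbf V_t=\mathbf V_t^{\phi_t}$. The next result holds for any adaptively chosen features in the unit ball. We state it for the features $I_s\phi(X_s)$.

**Lemma 1** (Covariance tracking; LXL, Lemma 1; Li et al., 2025, Lemma 4.2). *Let $P_z$ be unit-norm and $M^{-1/2}$-sub-Gaussian, let $\lambda\ge1$, and fix $\phi$. If $M\ge C_0d\log(T/\delta)$, then with probability at least $1-\delta$, for all $t\in[T]$,*

$$\tfrac12(\mathbf V_t^\phi)^{-1}\preceq\mathbf A_t^\phi(\mathbf A_t^\phi)^\top\preceq\tfrac32(\mathbf V_t^\phi)^{-1}.\tag{3}$$

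**Assumption 2.** *The distribution $P_\xi$ is zero-mean and isotropic, $P_z$ is as in Lemma 1, $\lambda\ge1$, and $M\ge2C_0d\log(T|\Phi|)$. Each $P_{\zeta,t}$ is symmetric about zero, and each inflation $\beta_t>0$ is $\mathcal F_t$-measurable.*

Both assumptions hold throughout. Let $\mathcal G_t$ be the event that (3) holds in round $t$ for every $\phi\in\Phi$. A union bound gives $\mathbb P(\bigcap_t\mathcal G_t)\ge1-1/T$.

By symmetry, a post with $\hat f_t\ge0$ is published with probability at least $1/2$. A post with $\hat f_t<0$ is published with probability at most $1/2$.

## 3 Theoretical analysis

We first describe an exploration rule by its tails. We then show that large and small tails are both costly.

**Definition 1** (Envelopes). *Deterministic functions $\underline G_t,\overline G_t$ are envelopes if, for all unit vectors $v$ and all $u>0$,*

$$\underline G_t(u)\le\mathbb P\big(\beta_t\langle v,\zeta_t\rangle\ge u\mid\mathcal F_t\big)\le\overline G_t(u).$$

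*The algorithm is $\kappa$-balanced, for $\kappa\ge1$, if it has envelopes with $\overline G_t(\kappa u)\le\kappa\,\underline G_t(u)$ for all $t$ and $u$.*

**Proposition 1.** *Suppose $\bar\beta_t\le\beta_t\le\omega\bar\beta_t$ for a deterministic sequence $\bar\beta_t$. If every $P_{\zeta,t}$ is rotation-invariant, the algorithm is $\omega$-balanced. If every $P_{\zeta,t}$ is invariant under permutations and sign changes of the coordinates, it is $2M\omega$-balanced.*

The second case includes LXL's Gaussian, Sphere, Cube, Coord and Sparse distributions. Deterministic schedules have $\omega=1$. LXL's log-determinant inflation satisfies the hypothesis with constant $\bar\beta_t$ and $\omega=1+\sqrt{d\log(1+T)}$.

**Example 1** (The hard class). *Let $d\ge2$, $k\ge1$ and $0<g\le1/2$. The posts are the familiar posts $v\in\mathbb S^{d-1}$ and $k$ unfamiliar posts $x_1,\dots,x_k$. For $\epsilon\in\{\pm1\}^k$, define*

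$$\phi_\epsilon(v)=v,\qquad\phi_\epsilon(x_j)=\epsilon_jg\,e_1+\sqrt{1-g^2}\,e_2 .$$

*These $2^k$ backbones form the class $\Phi_{d,k,g}$.*

The next three lemmas concern this class. They and Proposition 1 are proved in Appendix A.

**Lemma 2** (Too much regularization). *If $T\ge T_0$, then $R^*(T)\ge c\min\{T,\sqrt{\lambda T}\}$.*

**Lemma 3** (Too much exploration). *For all $0<\Delta\le1$ and $n\ge d\lambda$,*

$$R^*(T)\ge\frac\Delta9\min\Big\{n,\ \sum_{t=1}^T\underline G_t\big(4\Delta\sqrt{n/d}\big)\Big\}.$$

**Lemma 4** (Too little exploration). *Let $\lambda\le T/16$ and $800kg^{-2}\log T\le H\le T/800$. Suppose a window $\mathcal W\subseteq[T/2+1,T]$ of $H$ consecutive rounds satisfies*

$$\sum_{t\in\mathcal W}\overline G_t\big(g\sqrt T/20\big)\le\frac k{800g^2}.\tag{4}$$

*Then $R^*(T)\ge gH/800$.*

**Theorem 1** (General lower bound). *Let $d\ge2$, $k\ge1$ and $T\ge Ck(d\log T)^3$. Put $g=(k/(d^2T))^{1/5}$. On $\Phi_{d,k,g}$, every $\kappa$-balanced instance of Algorithm 1 satisfies*

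$$R^*(T)\ge c\,\kappa^{-2}\,k^{2/5}d^{1/5}T^{3/5}.$$

*Proof.* Set

$$R_0=k^{2/5}d^{1/5}T^{3/5}=dg^2T=\frac k{dg^3},\qquad H=\lceil dgT\rceil,\qquad u=\frac{g\sqrt T}{20},\qquad n=\frac{R_0}{(80\kappa)^2}.$$

We have $dg=(kd^3/T)^{1/5}\le C^{-1/5}$ and $g^2H\ge k(T/k)^{2/5}d^{-1/5}\ge C^{2/5}k\log T$. For large $C$, the value $H$ therefore lies in the range of Lemma 4.

If $\lambda>n/d$, then $\sqrt{\lambda T}\ge gT/(80\kappa)\ge R_0/(80\kappa)$, and Lemma 2 proves the claim. Assume $\lambda\le n/d$, which implies $\lambda\le T/16$.

The interval $[T/2+1,T]$ contains at least $T/(4H)$ disjoint windows of length $H$. If one satisfies (4), Lemma 4 gives $R^*(T)\ge R_0/800$. Otherwise,

$$\sum_t\overline G_t(u)\ge\frac T{4H}\cdot\frac k{800g^2}\ge\frac{R_0}{6400}.$$

Since $4\sqrt{n/d}=u/\kappa$, balance gives $\sum_t\underline G_t(4\sqrt{n/d})\ge R_0/(6400\kappa)\ge n$. Lemma 3 with $\Delta=1$ now gives $R^*(T)\ge n/9$. □

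**Remark 1.** The true backbone is $\phi_{(1,\dots,1)}$ in every environment behind Lemmas 2–4. If it is also the pretrained backbone, freezing it gives $\tilde O(\sqrt T)$ regret with a Gaussian reference distribution, by LXL's Theorem 2. The additional regret is caused by fine-tuning, and it occurs even though covariance tracking succeeds.

### 3.1 Distribution-dependent regret

From now on, the reference distribution $P_\zeta$ is the same in every round.

**Definition 2.** *The distribution $P_\zeta$ has optimism $p>0$ if $\mathbb P(\langle v,\zeta\rangle\ge1/2)\ge p$ for all unit $v$. It has $(\alpha,\rho)$-tails if $\mathbb P(\langle v,\zeta\rangle\ge u)\le(\rho/u)^\alpha$ for all unit $v$ and $u>0$.*

**Theorem 2** (Light tails). *Let $P_\zeta$ have optimism $p$ and $(\alpha,\rho)$-tails, with $\alpha,\rho\ge1$. Suppose $\beta\le\beta_t\le\omega\beta$ for all $t$, where $\beta$ is deterministic and may depend on $T$. For $T\ge T_0$, on $\Phi_{2,1,1/2}$,*

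$$R^*(T)\ge\frac{c\,p}{\rho\,\omega}\,T^{\alpha/(1+\alpha)}.$$

*In particular:*

- *Gaussian, Sphere and Cube have $R^*(T)\ge cT/(\omega\sqrt{\log T})$.*
- *Coord and Sparse have $R^*(T)\ge cT/(\omega M^{3/2})$.*
- *Every isotropic distribution with optimism $p$ has $R^*(T)\ge cpT^{2/3}/\omega$.*

For the upper bounds, put

$$\ell=\log(1+T),\qquad L=d\ell+\log(T|\Phi|).$$

The Student distribution with $\alpha>0$ degrees of freedom is the law of a standard Gaussian vector divided by an independent $\sqrt{\chi^2_\alpha/\alpha}$. It is rotation-invariant. The case $\alpha=1$ is the Cauchy distribution.

**Theorem 3** (Upper bound under shifts). *Let $\Phi$ be any finite class and let $\lambda=4L\le T$. Use a Student reference distribution with $\alpha$ degrees of freedom and constant inflation $\beta$. Put $b=\min\{1,\alpha\}$ and $r=\min\{1,2\alpha/(2+\alpha)\}$. In every $J$-phase environment,*

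$$R(T)\le C_\alpha J\Big[\sqrt{\ell LT}+\Big(\ell^2L\,T^{1-b}\big(\sqrt T/\beta\big)^\alpha\Big)^{\frac1{2-b}}+T^{1-r}\big(\beta\sqrt{\ell dT}\big)^r\Big],\tag{5}$$

*where $C_\alpha$ depends only on $\alpha$. For the Cauchy distribution with $\beta=\ell L^{3/5}d^{-1/5}T^{-1/10}$,*

$$R(T)\le CJ\ell\,L^{2/5}d^{1/5}T^{3/5}.$$

If $|\Phi|=2^k$ with $k\ge d$, then $L=O(k\ell)$. Theorems 1 and 3 then match in $T$, $k$ and $d$, up to logarithms.

**Corollary 1** (Exact Student exponents). *Fix $\alpha>0$ and consider the worst case over two-phase environments and classes with $d=|\Phi|=2$. With the best $\lambda$ and constant $\beta$, the Student reference distribution has regret $\tilde\Theta(T^{\gamma(\alpha)})$, where*

$$\gamma(\alpha)=\begin{cases}(4-\alpha)/(6-\alpha),&0<\alpha\le1,\\ (2+\alpha)/(4+\alpha),&1\le\alpha\le2,\\ \alpha/(1+\alpha),&\alpha\ge2.\end{cases}$$

*The unique minimum is $\gamma(1)=3/5$.*

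The next result shows that Theorem 1 needs its change point.

**Theorem 4** (Stationary contexts). *Let $\Phi$ be any finite class and let $\lambda=4L\le T$. Let $P_\zeta$ be isotropic with optimism $p$, and set*

$$\beta_t=\frac{\sqrt{B(t+\lambda)}}t,\qquad B=\frac{LT}{\sqrt d}.$$

*If the contexts are i.i.d., then $R(T)\le Cp^{-1}\ell\,d^{1/4}\sqrt{LT}$.*

Theorems 3 and 4 are proved in Appendix B. Theorem 2 and Corollary 1 are proved in Appendix C.

| Backbone | Contexts | Reference distribution | Inflation | Regret |
|---|---|---|---|---|
| Frozen, correct | Arbitrary | Gaussian, Sphere, Cube | LXL's | $\tilde O(\sqrt T)$ [LXL] |
| Fine-tuned | One change | Any of LXL's five | LXL's or constant | $\tilde\Theta(T)$ |
| Fine-tuned | One change | Student-$\alpha$ | Best constant | $\tilde\Theta(T^{\gamma(\alpha)})$ |
| Fine-tuned | One change | Best covered by Proposition 1 | Best deterministic | $\tilde\Theta(T^{3/5})$ |
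| Fine-tuned | I.i.d. | Gaussian, Sphere, Cube | Decreasing | $\tilde O(\sqrt T)$ |

Table 1: Worst-case regret for $d=2$ and polylogarithmic $M$, with $|\Phi|=2$ in the fine-tuned rows.

## 4 Related works

**Scalable Exploration with Fixed Features.** Li et al. [2025] develop LXL's linear analysis into Ensemble++. Janz et al. [2026] prove the Thompson sampling rate for linear ensemble sampling, together with an $\Omega(d)$ lower bound on the ensemble size. Hwang and Oh [2026] reduce the sufficient size by refreshing the ensemble. These regret bounds assume known features. For rotation-invariant reference distributions, our lower bound persists however large $M$ is.

**Last-Layer Exploration.** Riquelme et al. [2018] found empirically that Thompson sampling on learned last-layer features is a strong baseline. The closest theory is that of Xu et al. [2022], who prove $\tilde O(\sqrt T)$ regret for a UCB variant with very wide networks in the neural-tangent-kernel regime. Phan et al. [2019] show that approximate posteriors can fail through either too little or too much exploration. Cesa-Bianchi et al. [2017] exhibit a related conflict for Boltzmann exploration. We know of no earlier matching bounds for last-layer sampling over general backbone classes.

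**Contextual Bandits with Regression Oracles.** Inverse gap weighting [Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022] attains $\sqrt T$ regret without variance estimates. It suggested our use of a Cauchy index, whose exploration probability is also inversely proportional to the estimated gap. In HyperAgent that probability is further multiplied by the last-layer standard deviation, which leads to the larger exponent. The counterfactual counts and the potential argument in Appendix B follow Xu and Zeevi [2020].

## 5 Conclusion and future directions

In the model of Section 2, one context shift raises the optimal regret exponent of fine-tuned HyperAgent from $1/2$ to $3/5$, among rotation-invariant reference distributions with deterministic inflation. Several cases remain open.

- *More actions.* Our upper bounds cover two actions, one of which has a known reward.
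- *Computation.* We assume exact training and an index dimension that grows with $\log|\Phi|$. We make no claim about per-step cost or small $M$.
- *Other training and sampling rules.* The lower bound does not cover penalties that pull the backbone towards its pretrained value. Nor does it cover inflation that adapts to the data without restriction.

## Appendix

## A Proofs of Proposition 1 and Lemmas 2–4

### A.1 Proof of Proposition 1

Take

$$\underline G_t(u)=\inf_v\mathbb P(\bar\beta_t\langle v,\zeta_t\rangle\ge u),\qquad\overline G_t(u)=\sup_v\mathbb P(\omega\bar\beta_t\langle v,\zeta_t\rangle\ge u),$$

where $v$ ranges over unit vectors. Rotation invariance gives $\overline G_t(\omega u)=\underline G_t(u)$.

In the second case, let $\zeta\sim P_{\zeta,t}$ and let $a$ be the probability that its first coordinate has magnitude at least $\sqrt M u$. For every unit $v$, symmetry and a union bound give

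$$\mathbb P(\langle v,\zeta\rangle\ge Mu)\le\tfrac12\mathbb P(\|\zeta\|\ge Mu)\le Ma/2.$$

Every unit $v'$ has a coordinate of magnitude at least $M^{-1/2}$. That coordinate contributes at least $u$ to $\langle v',\zeta\rangle$ with probability at least $a/2$. The remaining sum is conditionally symmetric, so $\mathbb P(\langle v',\zeta\rangle\ge u)\ge a/4$. Hence $\overline G_t(2M\omega u)\le\overline G_t(M\omega u)\le2M\underline G_t(u)$. □

### A.2 Proof of Lemma 2

Let $\Delta=\min\{1/2,\sqrt{\lambda/T}\}$, $h=\sqrt{1-\Delta^2}$ and $\theta^*=\frac\Delta4e_1+\frac12e_2$. Labels are noiseless. Present $e_1$ in all but the last $\lfloor T/20\rfloor$ rounds. Then present $v=-he_1+\Delta e_2$, whose reward $y$ lies in $[\Delta/4,\Delta/2]$.

In the first phase, $\hat f_t(e_1)\ge0$. By the Azuma–Hoeffding inequality, the number $m$ of publications in that phase is at least $T/4$ with probability at least $1/2$.

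After $n$ publications of $v$, the Sherman–Morrison formula gives $\hat f_t(v)=(a+nwy)/(1+nw)$, where

$$a=-\frac{h\Delta m}{4(m+\lambda)},\qquad w=\frac{h^2}{m+\lambda}+\frac{\Delta^2}\lambda\le\frac2{m+\lambda}.$$

If $m\ge T/4$, then

$$a+nwy\le\frac{\Delta T}{m+\lambda}\Big(\frac1{20}-\frac h{16}\Big)<0,$$

because $h\ge\sqrt3/2$. Each copy of $v$ is then removed with probability at least $1/2$. Thus $R(T)\ge\Delta\lfloor T/20\rfloor/16$. □

### A.3 Proof of Lemma 3

Draw posts uniformly from $v_i=(e_i+e_d)/\sqrt2$, $i<d$. Let $\theta^*=-\Delta e_d$, with noiseless labels. Every publication costs $\Delta/\sqrt2$. Since $\mu_t=(\mathbf I-\lambda\mathbf V_t^{-1})\theta^*$, we have $|\hat f_t|\le\Delta$.

If $v_i$ has been published $n_i$ times, the Cauchy–Schwarz inequality gives

$$v_i^\top\mathbf V_t^{-1}v_i\ge\frac{\langle v_i,e_i\rangle^2}{e_i^\top\mathbf V_te_i}=\frac1{2\lambda+n_i}.$$

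Suppose $\mathcal G_t$ holds and fewer than $n$ posts have been published. At least half of the indices satisfy $n_i\le2n/(d-1)$. For these, $\lambda\le n/d$ and (3) give

$$\sigma_t(v_i)^2\ge\frac{d-1}{8n}\ge\frac d{16n}.$$

The conditional probability of publishing in round $t$ is then at least $\frac12\underline G_t(4\Delta\sqrt{n/d})$.

Let $K$ be the total number of publications. If $\mathbb P(K\ge n)\ge1/3$, then $\mathbb EK\ge n/3$. Otherwise, the supposition above has probability at least $2/3-1/T\ge1/3$ in every round. In that case $\mathbb EK\ge\frac16\sum_t\underline G_t(4\Delta\sqrt{n/d})$. The claim follows from $R(T)=\Delta\,\mathbb EK/\sqrt2$. □

### A.4 Proof of Lemma 4

Write $\mathcal W=\{\tau+1,\dots,\tau+H\}$ and $h=\sqrt{1-g^2}$. The hypotheses imply $\tau\ge T/2$ and $g^2T\ge800^2k$.

**Environment.** Let $\phi^*=\phi_{(1,\dots,1)}$ and $\theta^*=e_1$. Through round $\tau$, posts are uniform on $\{e_1,e_2\}$ and labels are noiseless. Afterwards, posts are uniform on $\{x_1,\dots,x_k\}$. The $n$th publication of $x_j$ receives the label $Y_{j,n}$, taken from an i.i.d. $N(g,1)$ array. Let $\bar Y_{j,n}$ be the mean of $Y_{j,1},\dots,Y_{j,n}$.

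**A good event.** Let $m_i$ count the publications of $e_i$. In the first phase both predictions are nonnegative. Each count therefore increases with conditional probability at least $1/4$ per round. The Azuma–Hoeffding inequality gives $\mathbb P(m_i<T/16)\le e^{-T/64}$.

A Gaussian tail bound and a union bound show that, with probability at least $1-2/T$,

$$n|\bar Y_{j,n}-g|\le\sqrt{6n\log T}\qquad\text{for all }j\le k,\ n\le T.\tag{6}$$

For $t\in\mathcal W$, let $\mathcal E_t\in\mathcal F_t$ be the event that $m_1,m_2\ge T/16$, that $\mathcal G_t$ holds, and that (6) holds for the labels already observed. Then

$$\mathbb P\Big(\bigcap_{t\in\mathcal W}\mathcal E_t\Big)\ge1-\frac3T-2e^{-T/64}\ge0.999.$$

**The head barely moves.** Fix $t\in\mathcal W$ and assume $\mathcal E_t$. Let $n_j$ count the earlier publications of $x_j$, so that $\sum_jn_j\le H$. Put $\mu^0=\frac{m_1}{m_1+\lambda}e_1$, whose first coordinate lies in $[1/2,1]$. The normal equations give

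$$\mathbf V_t(\mu_t-\mu^0)=\sum_{j:\,n_j>0}n_j\big(\bar Y_{j,n_j}-\langle\phi_t(x_j),\mu^0\rangle\big)\phi_t(x_j).$$

The right side lies in $\operatorname{span}(e_1,e_2)$. This plane is invariant under $\mathbf V_t$, whose eigenvalues on it are at least $T/16$. By (6) and the Cauchy–Schwarz inequality,

$$\|\mu_t-\mu^0\|\le\frac{16}T\big(2gH+\sqrt{6kH\log T}\big)\le\frac{48gH}T\le\frac g8.$$

Consequently $\mu_{t,1}\ge7/16$ and $|\mu_{t,2}|\le g/8$. Moreover, (3) gives $\|\mathbf A_t^\top v\|\le5/\sqrt T$ for every unit $v$ in this plane.

**The backbone follows misleading labels.** Suppose also that $n_j\ge1$ and $\bar Y_{j,n_j}\le-g$. Let $\bar{\mathbf z}$ be the mean of the perturbations stored with $x_j$, so $\|\bar{\mathbf z}\|\le1$. Hold $\mu_t$, $\mathbf A_t$ and all other signs fixed. By (2), the loss with $\epsilon_j=1$ minus the loss with $\epsilon_j=-1$ equals

$$4gn_j\Big[\mu_{t,1}\big(h\mu_{t,2}-\bar Y_{j,n_j}\big)+\big\langle\mathbf A_t^\top e_1,\ h\mathbf A_t^\top e_2-\bar{\mathbf z}\big\rangle\Big]\ \ge\ 4gn_j\Big[\frac{49g}{128}-\frac{10}{\sqrt T}\Big]>0.$$

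The minimizer therefore has $\epsilon_j=-1$. It follows that $\hat f_t(x_j)\le-g/4$ and $\sigma_t(x_j)\le5/\sqrt T$. If $x_j$ arrives, it is published with probability at most $\overline G_t(g\sqrt T/20)$.

**Counting.** Let $n_0=\lfloor g^{-2}\rfloor\ge1/(2g^2)$. Call $(j,n)$ *misleading* if $1\le n\le n_0$ and $\bar Y_{j,n}\le-g$. Let $B_j\le n_0$ count the misleading pairs for $j$. Since $\mathbb P(N(0,1)\le-2)>1/50$, we have $\mathbb EB_j\ge n_0/50$.

Let $Q\le kn_0$ count the rounds of $\mathcal W$ in which some $x_j$ is published while its current pair $(j,n_j)$ is misleading. The previous step and (4) give

$$\mathbb EQ\le\frac k{800g^2}+\frac{kn_0}{1000}\le\frac{kn_0}{100}.$$

Let $K_j$ count the publications of $x_j$ in $\mathcal W$. If $K_j>n_0$, every misleading pair for $j$ contributes to $Q$. Hence $Q\ge\sum_j(B_j-n_0\mathbf 1\{K_j\le n_0\})$, and taking expectations yields

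$$\sum_j\mathbb P(K_j\le n_0)\ge k/100.$$

Let $H_j\sim\operatorname{Bin}(H,1/k)$ count the arrivals of $x_j$ in $\mathcal W$. Chebyshev's inequality gives $\mathbb P(H_j<H/(2k))\le4k/H\le1/200$. In expectation, at least $k/200$ indices thus satisfy both $H_j\ge H/(2k)$ and $K_j\le n_0\le H/(4k)$. Each contributes regret at least $gH/(4k)$, so $R(T)\ge gH/800$. □

## B Regret upper bounds

Throughout this appendix, $\lambda=4L\le T$. Put $D_t=\hat f_t-f^*$, and let $\pi_t(x)$ be the probability of publishing given $\mathcal F_t$ and $X_t=x$. For a phase that starts in round $t_1$ and has context law $\nu$, define the counterfactual count

$$N_t(x)=1+\sum_{t_1\le s<t}\pi_s(x).$$

We write $\nu[\cdot]$ for integration over $x\sim\nu$.

### B.1 Estimation and regret decomposition

We use two standard tools.

- **Self-normalized bound** [Abbasi-Yadkori et al., 2011, Theorem 1]. Let $\psi_s$ be predictable vectors, let $\eta_s$ be conditionally 1-sub-Gaussian, and put $\mathbf W_t=\lambda\mathbf I+\sum_{s<t}\psi_s\psi_s^\top$. With probability at least $1-\delta$, for all $t$,
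$$\Big\|\sum_{s<t}\eta_s\psi_s\Big\|^2_{\mathbf W_t^{-1}}\le2\log(1/\delta)+\log\det(\mathbf W_t/\lambda).$$
- **Lieb's inequality** [Tropp, 2011]. For a fixed symmetric matrix $\mathbf H$ and a bounded random symmetric matrix $\mathbf X$,
$$\mathbb E\operatorname{tr}\exp(\mathbf H+\mathbf X)\le\operatorname{tr}\exp(\mathbf H+\log\mathbb Ee^{\mathbf X}).$$

**Lemma 5.** *With probability at least $1-3/T$, in every round of every phase,*

$$\nu[N_tD_t^2]\le52L,\qquad\nu[N_t\sigma_t^2]\le3d,\qquad|D_t|,|\hat f_t|\le4,\qquad\sigma_t^2\ge\frac1{2(\lambda+t)}.$$

*Proof.* For $\phi\in\Phi$, let $\psi=(\phi,\phi^*)$, which takes values in $\mathbb R^{2d}$. Define

$$\Psi_s=I_s\psi(X_s)\psi(X_s)^\top,\qquad\bar\Psi_s=\mathbb E[\Psi_s\mid\mathcal F_s]=\nu_s[\pi_s\psi\psi^\top],\qquad\mathbf W_t=\lambda\mathbf I+\sum_{s<t}\Psi_s.$$

Take $\delta=1/(T|\Phi|)$. Since $\log\det(\mathbf W_t/\lambda)\le2d\ell$, with probability at least $1-\delta$,

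$$\Big\|\sum_{s<t}I_s\eta_s\psi(X_s)\Big\|^2_{\mathbf W_t^{-1}}\le2L\qquad\text{for all }t\le T.\tag{7}$$

On $[0,2]$ we have $e^{-x/2}\le1-x/4$. Since $0\preceq\Psi_s\preceq2\mathbf I$, it follows that $\log\mathbb E[e^{-\Psi_s/2}\mid\mathcal F_s]\preceq-\bar\Psi_s/4$. By Lieb's inequality, $\operatorname{tr}\exp\sum_{s<t}(\bar\Psi_s/4-\Psi_s/2)$ is a supermartingale starting at $2d$. Ville's inequality and $\log(2d/\delta)\le L$ show that, with probability at least $1-\delta$,

$$\sum_{s<t}\bar\Psi_s\preceq2\sum_{s<t}\Psi_s+4L\mathbf I\qquad\text{for all }t.\tag{8}$$

With probability at least $1-3/T$, statements (3), (7) and (8) hold for all $\phi$ and $t$. Work on this event.

For fixed $\phi$, the minimum of the terms of (1) involving $\mathbf A$, after the split (2), is

$$\sum_{s<t}I_s+d-\operatorname{tr}\big(\mathbf V_t^\phi\mathbf A_t^\phi(\mathbf A_t^\phi)^\top\big).$$

By (3), the trace lies in $[d/2,3d/2]$. These minima therefore differ by at most $d$ across backbones. Comparing the global minimizer with $(\phi^*,\theta^*,\mathbf A_t^{\phi^*})$ gives

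$$\sum_{s<t}I_sD_t(X_s)^2+\lambda\|\mu_t\|^2\le2\sum_{s<t}I_s\eta_sD_t(X_s)+\lambda+d.$$

Now take $\phi=\phi_t$ and $w=(\mu_t,-\theta^*)$, so that $D_t=\langle\psi,w\rangle$. By (7),

$$\|w\|_{\mathbf W_t}^2\le2\sqrt{2L}\,\|w\|_{\mathbf W_t}+2\lambda+d.$$

Thus $\|w\|_{\mathbf W_t}^2\le8L+4\lambda+2d\le26L$. In particular $\|w\|^2\le6.5$, which proves the third claim.

By (8),

$$\nu[N_t\psi\psi^\top]\preceq2\mathbf I+\sum_{s<t}\bar\Psi_s\preceq2\mathbf W_t.$$

Evaluating at $w$ proves the first claim. The upper-left block gives $\nu[N_t\sigma_t^2]\le2\operatorname{tr}(\mathbf V_t\mathbf A_t\mathbf A_t^\top)\le3d$. The last claim follows from (3), $\|\phi_t(x)\|=1$ and $\mathbf V_t\preceq(\lambda+t)\mathbf I$. □

Let $S=\{x:f^*(x)>0\}$ and $\mathrm{reg}_t=\nu_t[f^*(\mathbf 1_S-\pi_t)]\in[0,1]$. Then $R(T)=\mathbb E\sum_t\mathrm{reg}_t$, and failure of Lemma 5 contributes at most 3.

From now on, work on the event of Lemma 5 and fix one phase. All sums run over that phase.

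Because $\pi_t/N_t\le2\log(N_{t+1}/N_t)$, we have $\sum_t\pi_t/N_t\le2\ell$ pointwise. For any functions $y_t$, the Cauchy–Schwarz inequality therefore gives

$$\sum_t\nu\big[\sqrt{\pi_t}\,|y_t|\big]\le\Big(2\ell\sum_t\nu[N_ty_t^2]\Big)^{1/2}.\tag{9}$$

Let $q_t(x)$ be the probability of the non-greedy action. It equals $\pi_t(x)$ if $\hat f_t(x)<0$, and $1-\pi_t(x)$ otherwise. By symmetry, $q_t\le\pi_t$. Substituting $f^*=\hat f_t-D_t$ yields

$$f^*(\mathbf 1_S-\pi_t)\le q_t|\hat f_t|+\mathbf 1_S|D_t|+\pi_t|D_t|.$$

Define

$$E=\sum_t\nu[q_t|\hat f_t|],\qquad u_t=\nu[\mathbf 1_S|D_t|],\qquad U=\sum_tu_t.$$

Using (9), Lemma 5 and the Cauchy–Schwarz inequality, we obtain

$$\sum_t\mathrm{reg}_t\le E+U+\sqrt{104\,\ell LT},\qquad u_t^2\le52L\,\nu[\mathbf 1_S/N_t].\tag{10}$$

### B.2 Proof of Theorem 3

Here $\lesssim$ and $\asymp$ hide constants depending only on $\alpha$. For unit $v$ and $u\ge0$, the Student tail satisfies

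$$F(u):=\mathbb P(\langle v,\zeta\rangle\ge u)\asymp\min\{1,u^{-\alpha}\}.$$

**Bounding $E$.** Put $a=\min\{\alpha,2\}$. Then $r=2a/(2+a)$ and $1-r/a=r/2$. Since $q_t=F(|\hat f_t|/(\beta\sigma_t))$, we have $|\hat f_t|\lesssim\beta\sigma_tq_t^{-1/a}$. Using $|\hat f_t|\le4$ and $q_t\le\pi_t$,

$$q_t|\hat f_t|\lesssim q_t|\hat f_t|^r\lesssim\big(\beta\sigma_t\sqrt{\pi_t}\big)^r.$$

Jensen's inequality, (9) and Lemma 5 give $E\lesssim T^{1-r}(\beta\sqrt{\ell dT})^r$.

**Bounding $U$.** Put $\Gamma=\sqrt T/\beta$. On $S$ we have $\hat f_s\ge-|D_s|$, and everywhere $\sigma_s\ge1/(2\sqrt T)$. Hence $\pi_s\ge F(2\Gamma|D_s|)$ on $S$. Since $|D_s|\le4$,

$$\mathbf 1_S/\pi_s\lesssim1+\Gamma^\alpha\,\mathbf 1_S|D_s|^b.$$

In the $i$th round of the phase, $N_t$ is a sum of $i$ positive terms. The inequality between arithmetic and harmonic means gives

$$\frac1{N_t}\le\frac1{i^2}\Big(1+\sum_{t_1\le s<t}\frac1{\pi_s}\Big).$$

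By concavity, $\sum_{t_1\le s<t}\nu[\mathbf 1_S|D_s|^b]\le i^{1-b}U^b$. Therefore

$$\nu[\mathbf 1_S/N_t]\lesssim i^{-1}+\Gamma^\alpha U^bi^{-1-b}.$$

Insert this in (10) and use $\sum_{i\le T}i^{-(1+b)/2}\le2\ell T^{(1-b)/2}$. This gives

$$U\lesssim\sqrt{LT}+\big(\ell^2L\,T^{1-b}\Gamma^\alpha\big)^{1/2}U^{b/2}.$$

Solving for $U$ yields $U\lesssim\sqrt{LT}+(\ell^2LT^{1-b}\Gamma^\alpha)^{1/(2-b)}$. Summing (10) over the phases proves (5).

For $\alpha=1$, the last two terms in (5) are $\ell^2L\sqrt T/\beta$ and $(\beta T)^{2/3}(\ell d)^{1/3}$. At the stated $\beta$, both equal $\ell L^{2/5}d^{1/5}T^{3/5}$. This also bounds the first term, since $L\le T$. □

### B.3 Proof of Theorem 4

There is one phase, so $t_1=1$. Here $\lesssim$ hides absolute constants.

**Bounding $E$.** Isotropy and Chebyshev's inequality give $q_t\hat f_t^2\le\beta_t^2\sigma_t^2$. Hence $q_t|\hat f_t|\le\beta_t\sigma_t\sqrt{\pi_t}$. The rounds $t<\lambda$ contribute at most $4\lambda$ to $E$. For $t\ge\lambda$, we have $\beta_t^2\le2B/t$. By (9) and Lemma 5,

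$$E\lesssim L+\ell\sqrt{dB}.$$

**Bounding $U$.** Lemma 5 gives $\beta_s\sigma_s\ge\sqrt{B/2}/s$. So if $x\in S$ and $|D_s(x)|\le\sqrt B/(3s)$, then $\pi_s(x)\ge p$. We claim that, pointwise on $S$,

$$\frac1{N_t}\le\frac2{pt}+\frac{144}{p^2B}\sum_{s=1}^T\frac{N_sD_s^2}s.\tag{11}$$

This is immediate if $N_t\ge pt/2$. Otherwise, let $m\le t$ be the first round with $N_m<pm/2$. Since $N_m\ge1$ and $p\le1/2$, we have $m>4$.

Fewer than $m/2-1/p$ rounds $s<m$ can have $\pi_s\ge p$. At least $m/2$ of the rounds $s<m$ therefore have $|D_s|>\sqrt B/(3s)$. Each of them also has $N_s\ge ps/2$, and so contributes at least $pB/(18m^2)$ to the sum in (11). That sum is thus at least $pB/(36m)$. On the other hand, $N_t\ge N_{m-1}\ge pm/4$. Together these prove (11).

Integrating (11) and applying Lemma 5 gives

$$\nu[\mathbf 1_S/N_t]\lesssim\frac1{pt}+\frac{L\ell}{p^2B}.$$

By (10), $U\lesssim p^{-1}\big(\sqrt{LT}+LT\sqrt{\ell/B}\big)$. Substituting $B=LT/\sqrt d$ in the bounds on $E$ and $U$ completes the proof. □

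## C Distribution-dependent exponents

### C.1 Proof of Theorem 2

By Lemma 2, we may assume $\lambda\le T/16$. Set

$$R_0=T^{\alpha/(1+\alpha)}\in[\sqrt T,T],\qquad\beta_0=\frac{R_0}{40\rho\omega\sqrt T}.$$

Suppose $\beta\le\beta_0$. The envelope $\overline G_t(u)=(\rho\omega\beta/u)^\alpha$ satisfies

$$\overline G_t(\sqrt T/40)\le(R_0/T)^\alpha=1/R_0.$$

Lemma 4 applies with $g=1/2$ and $H=\lfloor R_0/800\rfloor$, and gives $R^*(T)\ge cR_0$.

Suppose $\beta>\beta_0$. We may take $\underline G_t(u)=p$ for $u\le\beta_0/2$. Lemma 3 with $n=T$ and $\Delta=\beta_0/(6\sqrt T)$ gives $R^*(T)\ge pR_0/(2160\rho\omega)$.

It remains to check the special cases. Let $Z=\langle v,\zeta\rangle$ for a unit vector $v$. Note that $T^{\alpha/(1+\alpha)}\ge T/e$ when $\alpha=\log T$.

- For Gaussian, Sphere and Cube, $Z$ is 1-sub-Gaussian with $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. The Paley–Zygmund inequality gives $p=3/32$. Since $e^{-u^2/2}\le(\sqrt\alpha/u)^\alpha$, take $\alpha=\log T$ and $\rho=\sqrt{\log T}$.
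- For Coord and Sparse in their isotropic scaling, $|Z|\le\sqrt M$. Take $\rho=\sqrt M$ and $\alpha=\log T$. The inequality $1\le1/4+M\,\mathbb P(|Z|\ge1/2)$ gives $p=3/(8M)$.
- Every isotropic distribution has $(2,1)$-tails, by Chebyshev's inequality. □

### C.2 Proof of Corollary 1

Let $R_0=T^{\gamma(\alpha)}$. Define $\beta_*$ by $\beta_*^\alpha=R_0^{1+\alpha/2}/T$ for $\alpha\le2$, and by $\beta_*=R_0/\sqrt T$ for $\alpha\ge2$. At $\beta=\beta_*$, the last two terms of (5) both equal $R_0$ up to logarithms. This proves the upper bound.

For $\alpha\ge2$, the lower bound follows from Theorem 2. Let $\alpha<2$ and let $T$ be large. By Lemma 2, we may assume $\lambda\le R_0/2\le T/16$. Both envelopes may be taken to be $F(u/\beta)$, with $F$ as in Appendix B.2.

If $\beta\ge\beta_*$, apply Lemma 3 with $\Delta=1$ and $n=R_0$. It gives

$$R^*(T)\gtrsim\min\{R_0,\ T\beta_*^\alpha R_0^{-\alpha/2}\}=R_0.$$

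If $\beta<\beta_*$, use $\Phi_{2,1,g}$ with $g=1/2$ for $\alpha\ge1$ and $g=R_0/T$ for $\alpha<1$. In both cases the definition of $\gamma(\alpha)$ gives

$$R_0\,g\Big(\frac{\beta_*}{g\sqrt T}\Big)^\alpha\asymp1.$$

Take $H=\lfloor c_\alpha R_0/g\rfloor$ with a sufficiently small constant $c_\alpha\le1/800$. Then (4) holds and $H\le T/800$. Also $g^2H\gtrsim T^{1/5}$, which exceeds $800\log T$ for large $T$. Lemma 4 gives $R^*(T)\gtrsim R_0$. □
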